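# A Simple Proof of the STARIM Guarantee for Influence Maximization in Multilayer Social Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—STARIM, due to Chang, Liu, and Liu, selects $k$ seeds in a multilayer network where each layer follows the independent cascade or linear threshold model and interlayer edges fire independently. Their main theorem states that its output is a $(1-1/e-\epsilon)$-approximation with probability at least $1-\delta$. We prove this theorem, for all $\epsilon,\delta\in(0,1)$ and with the original stopping tests and constants, from a single one-sided tail inequality. Three substitutions show that accepting a poor seed set forces an upward deviation of one of three explicit statistics, and a union bound completes the argument. The proof needs no auxiliary error parameters and no two-sided uniform estimate. It also accounts for the random stopping iteration and the random number of samples per layer.**

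***Index Terms*—Influence maximization, Multilayer social networks, Reverse influence sampling, Bernstein's inequality**

## I. Introduction

Influence maximization (IM) [1] asks which $k$ nodes of a network should be activated so that the resulting cascade is as large as possible in expectation. When people use several platforms, the network has several layers, each with its own diffusion rule. Chang, Liu, and Liu [2] describe this situation by a *hybrid propagation model* and call the optimization problem MLIM.

Their algorithm STARIM runs greedy selection on one collection of samples and evaluates the result on a second. It doubles both collections until one of two tests succeeds. Their main theorem [2, Theorem 4] gives a $(1-1/e-\epsilon)$-approximation with probability at least $1-\delta$.

**Challenges and Solutions.** The first difficulty is that the error parameters $\epsilon_1,\epsilon_2$ in the tests depend on the samples, so they cannot be inserted directly into a tail bound. The proof in [2] introduces two auxiliary parameters and compares them with $\epsilon_1,\epsilon_2$ in a separate lemma. We instead give every deviation a *score*, namely its exponent in Bernstein's inequality. The equations defining $\epsilon_1,\epsilon_2$ then give lower bounds on scores by substitution.

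The second difficulty is that the selected set $S$ depends on the samples. For the second test, [2] estimates the spread of every node set from both sides and splits $\epsilon$ between $S$ and an optimal set $S^*$. We use one signed statistic: the coverage of $S$ minus $(1-1/e)$ times the coverage of $S^*$. Greedy selection makes its empirical value nonnegative, while its true value is below $-\epsilon$ times the optimum whenever $S$ is poor.

**Contributions.**

- We prove the full guarantee of STARIM, for the hybrid model with independent cascade and linear threshold layers, using one tail inequality. The three classical lemmas we need are also proved.
- We avoid two steps that are not justified in [2]: adding tail bounds across layers, and applying a fixed-size bound at a random iteration.

The running-time analysis and the learning-based framework of [2] are outside our scope.

**Roadmap.** Earlier analyses are discussed in Section II. Sections III and IV give the model, the algorithm, and the statements. The main proof is in Section V, and Section VI concludes. Two textbook calculations appear in the Appendix.

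## II. Related Work

**Sampling guarantees in single-layer networks.** Kempe et al. [1] introduced the live-edge description of diffusion and applied the greedy bound of Nemhauser et al. [3]. Reverse influence sampling is due to Borgs et al. [4]. The analysis of IMM [5] already restricts its union bound to upper deviations of poor seed sets, with a separate lower-tail bound for the optimum. Doubling with an independent validation sample appears in Stop-and-Stare [6] and OPIM-C [7]. The confidence-bound lemma of [2] is modeled on Jin et al. [8].

Chen [9] explained why a bound for each fixed sample size does not transfer to a random sample size. We use his device of analyzing an iteration whether or not it is reached. Recently, Seddighin [10] and Zhang [11] obtained budget-independent running times with different algorithms. Zhang's short approximation proof [11, Theorem 3.7] uses an exponent of the same form as ours. It requires an independently chosen sample size that is large enough to estimate all feasible seed sets.

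**Sampling guarantees in multilayer networks.** Kuhnle et al. [12] studied approximation algorithms for layers with different diffusion models. For STARIM, the only earlier proof known to us is the appendix of [2]. Our tools are classical: Bernstein's inequality is found in [13], and applying it to the difference between a candidate and an optimum is standard in learning theory [14]. *Our contribution is the direct reduction of both stopping tests to this one inequality.*

## III. Preliminaries

Let $G(V,E,L)$ be a directed multilayer graph with edge weights $w_{u,v}\in[0,1]$, and put $w_{u,v}=0$ for non-edges. As in [2], the copies of a user on different layers count as different nodes. Thus $V$ is partitioned into nonempty layers $V_j$, $j\in L$. Write $n_j=|V_j|$ and $n=|V|$.

### A. The Hybrid Propagation Model

Each layer is of independent cascade (IC) or linear threshold (LT) type. A *coin edge* is an interlayer edge or an edge inside an IC layer. The seeds are active at time 0, and activation spreads irreversibly in discrete steps by two rules.

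- *Coin edges.* A newly active node $u$ tries each coin edge $(u,v)$ once. The attempt activates $v$ with probability $w_{u,v}$.
- *Thresholds.* A node $v$ in an LT layer $j$ satisfies $\sum_{u\in V_j}w_{u,v}\le1$ and draws a uniform threshold in $(0,1]$. It becomes active once the weight from active nodes of $V_j$ reaches that threshold.

All coins and thresholds are independent.

### B. Problem Definition

Let $\sigma(S)$ be the expected number of nodes, over all layers, that are eventually active when the seed set is $S$.

**Problem 1 (MLIM [2]).** *Given $G$ and $1\le k\le n$, maximize $\sigma(S)$ subject to $|S|=k$.*

Fix an optimal set $S^*$, and write $\mathrm{OPT}=\sigma(S^*)$ and $\alpha=1-1/e$. Note that $\alpha<2/3$.

### C. Problem Analyses

The random *live-edge graph* keeps each coin edge $(u,v)$ with probability $w_{u,v}$. In addition, each node $v$ of an LT layer keeps at most one incoming intralayer edge, choosing $(u,v)$ with probability $w_{u,v}$. These choices are independent. The following equivalence is that of [1], applied to the hybrid model.

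**Lemma 1.** *The final active set from $S$ has the same distribution as the set reachable from $S$ in the live-edge graph.*

*Proof.* Flip all coins in advance. In the hybrid model, say that $A$ *triggers* $v$ if a coin edge from $A$ to $v$ succeeds, or if $v$ is an LT node whose intralayer weight from $A$ reaches its threshold. In the live-edge graph, say that $A$ triggers $v$ if a kept edge leads from $A$ to $v$. In both models, triggering is monotone in $A$, is independent across $v$, and has the same probability $h_v(A)$.

Both sets in the lemma equal $A_n$, where $A_0=S$ and $A_{t+1}$ consists of $A_t$ and the nodes it triggers. Put $A_{-1}=\emptyset$. The probability of a given chain $A_0\subseteq\dots\subseteq A_n$ is a product over $v\notin S$. The factor is $h_v(A_{t-1})-h_v(A_{t-2})$ if $v$ first appears in $A_t$, and $1-h_v(A_{n-1})$ if $v\notin A_n$. This product is the same in both models. □

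## IV. Theoretical Algorithm

### A. STARIM Algorithm

**Multilayer reverse influence sampling.** Choose layer $j$ with probability $n_j/n$ and a uniform *source* in $V_j$. The *M-RR set* $R$ consists of the nodes that reach the source in a fresh live-edge graph. The reverse search of [2] generates this set by revealing the incoming edges of each visited node.

Let $\Lambda_S(R)$ be the indicator of $S\cap R\ne\emptyset$. In a collection $\mathcal R$ of M-RR sets, let $\mathcal R^j$ consist of those with source in layer $j$, and put $N_j=|\mathcal R^j|$. Define

$$f(S)=\sum_{j:\,N_j>0}\frac{n_j}{N_j}\sum_{R\in\mathcal R^j}\Lambda_S(R),\qquad r=\min_{j\in L}\frac{N_j}{n_j}.\tag{1}$$

We write $f_1,r_1$ and $f_2,r_2$ for these quantities on the two collections $\mathcal R_1$ and $\mathcal R_2$. Set

$$a_i=\ln\frac{5i^2}{\delta},\qquad b=\ln\frac6\delta+n\ln2.$$

**Algorithm 1: STARIM** [2, Algorithms 2 and 3]. For $i=1,2,\dots$:

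1. Take independent collections $\mathcal R_1,\mathcal R_2$, each of $\theta_i=2^{i-1}\max_jn_j$ independent M-RR sets.
2. Build $S$ from $\emptyset$ by adding, $k$ times, a new node of largest marginal gain in $f_1$.
3. Let $\epsilon_1,\epsilon_2$ be the positive solutions of
$$\frac{(1+\epsilon_1)(2+\epsilon_1)}{\epsilon_1^2}=\frac{r_2f_2(S)}{a_i},\qquad\frac{2(1+\epsilon_1)}{\epsilon_2^2}=\frac{r_1f_2(S)}{a_i}.\tag{2}$$
4. *Test I.* Return $S$ if $\epsilon_1,\epsilon_2<1$ and
$$0<\frac{f_1(S)}{f_2(S)}\le\frac{\alpha}{\alpha-\epsilon}\cdot\frac{1-\epsilon_2}{1+\epsilon_1}.$$
5. *Test II.* Return $S$ if
$$r_1\ge\frac{(8+2\epsilon)(1+\epsilon_1)\,b}{\epsilon^2f_2(S)}.$$

A test involving an undefined quantity fails. In particular, both tests fail if (2) has no positive solution, as happens when $r_1r_2=0$. Each collection may be drawn afresh or may extend its predecessor. The proof covers both implementations.

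### B. Theoretical Guarantee

We need the greedy bound of [3] only for the empirical objective.

**Lemma 2.** *In every iteration, $f_1(S)\ge\alpha f_1(S^*)$.*

For a function $g$ from node sets to $[-1,1]$, define $f[g]$ by replacing $\Lambda_S$ with $g$ in (1), and put

$$\sigma[g]=\sum_{j\in L}n_j\,\mathbb E[g(R)\mid\text{source in }V_j].$$

An M-RR set meets $S$ exactly when its source is reachable from $S$. Hence Lemma 1 gives $\sigma[\Lambda_S]=\sigma(S)$.

**Definition 1 (Score).** *The deviation of $g$ on a collection is $D=f[g]-\sigma[g]$. Its score is*

$$Z(g)=\frac{rD^2}{2\sigma[g^2]+D}\quad\text{if }D>0,\qquad Z(g)=0\quad\text{otherwise}.$$

We write $Z_1,Z_2$ for the scores on $\mathcal R_1,\mathcal R_2$. The score is nondecreasing in $D$ and nonincreasing in $\sigma[g^2]$. We can therefore bound it from below by substituting a lower bound for $D$ and an upper bound for $\sigma[g^2]$. Bernstein's inequality takes the following form.

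**Lemma 3.** *Take a fixed number of independent M-RR sets and condition on the layers of their sources. For every fixed $g$ and $z>0$, we have $\Pr[Z(g)\ge z]\le e^{-z}$.*

Lemmas 2 and 3 are proved in the Appendix. We can now state [2, Theorem 4].

**Theorem 1 (Theoretical guarantee).** *For every MLIM instance under the model of Section III and all $\epsilon,\delta\in(0,1)$, STARIM terminates almost surely. With probability at least $1-\delta$, its output satisfies*

$$\sigma(S)\ge(1-1/e-\epsilon)\,\sigma(S^*).$$

## V. Proof of Theorem 1

Draw the collections of all iterations in advance, so that each iteration is defined whether or not the algorithm reaches it. Call $S$ *poor* if $\sigma(S)<(\alpha-\epsilon)\mathrm{OPT}$. Poor sets exist only when $\epsilon<\alpha$.

### A. A Poor Output Forces a Large Score

Suppose that iteration $i$ returns a poor set $S$. Put $\ell=f_2(S)/(1+\epsilon_1)$ and $c=\epsilon^2\mathrm{OPT}/3$. Then (2) reads

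$$\frac{r_2\epsilon_1^2\ell}{2+\epsilon_1}=a_i=\frac{r_1\epsilon_2^2\ell}{2}.$$

**Case A: $\ell\ge\sigma(S)$.** On $\mathcal R_2$, the function $g=\Lambda_S$ has $D\ge\epsilon_1\ell$ and $\sigma[g^2]\le\ell$. Hence

$$Z_2(\Lambda_S)\ge\frac{r_2\epsilon_1^2\ell}{2+\epsilon_1}=a_i.$$

In the remaining cases $\ell<\sigma(S)<(\alpha-\epsilon)\mathrm{OPT}$, so $\mathrm{OPT}/3\ge\ell/2$.

**Case B: $\ell<\sigma(S)$ and Test I succeeds.** Lemma 2 and the test give

$$f_1(S^*)\le\frac{f_1(S)}{\alpha}\le\frac{(1-\epsilon_2)\ell}{\alpha-\epsilon}\le(1-\epsilon_2)\mathrm{OPT}.$$

On $\mathcal R_1$, the function $g=-\Lambda_{S^*}$ thus has $D\ge\epsilon_2\mathrm{OPT}$ and $\sigma[g^2]=\mathrm{OPT}$. Since $\epsilon_2<1$,

$$Z_1(-\Lambda_{S^*})\ge\frac{r_1\epsilon_2^2\,\mathrm{OPT}}{3}\ge\frac{r_1\epsilon_2^2\ell}{2}=a_i.$$

**Case C: $\ell<\sigma(S)$ and Test II succeeds.** Take $g=\Lambda_S-\alpha\Lambda_{S^*}$. Lemma 2 gives $f_1[g]\ge0$, and $\sigma[g]<-\epsilon\,\mathrm{OPT}$ because $S$ is poor. So $D\ge\epsilon\,\mathrm{OPT}$ on $\mathcal R_1$. From $g^2\le\Lambda_S+\alpha^2\Lambda_{S^*}$ we get $2\sigma[g^2]+\epsilon\,\mathrm{OPT}\le2(\alpha+\alpha^2)\mathrm{OPT}\le3\,\mathrm{OPT}$. Hence

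$$Z_1(\Lambda_S-\alpha\Lambda_{S^*})\ge cr_1\ge\frac{r_1\epsilon^2\ell}{2}\ge4b,$$

where the last inequality follows from Test II.

### B. Large Scores Are Rare

We have shown that a poor output in iteration $i$ implies one of three events:

- $\mathcal A_i$: $Z_2(\Lambda_S)\ge a_i$;
- $\mathcal B_i$: $Z_1(-\Lambda_{S^*})\ge a_i$;
- $\mathcal C_i$: $Z_1(\Lambda_T-\alpha\Lambda_{S^*})\ge cr_1\ge4b$ for some set $T$ of size $k$.

The set $S$ is independent of $\mathcal R_2$, and $S^*$ is fixed. By Lemma 3, each of $\mathcal A_i$ and $\mathcal B_i$ has probability at most $e^{-a_i}=\delta/(5i^2)$.

For $\mathcal C_i$, condition on the source layers of $\mathcal R_1$, which determine $r_1$. Apply Lemma 3 to each $T$, and use $e^{-z}\le e^{-z/2}/z$ for $z>0$:

$$\Pr[\mathcal C_i]\le2^n\,\mathbb E\big[e^{-cr_1};\ cr_1\ge4b\big]\le\frac{2^ne^{-2b}}{c}\,\mathbb E\Big[\frac1{r_1};\ r_1>0\Big].\tag{3}$$

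Here $\mathbb E[X;\mathcal E]$ denotes the integral of $X$ over the event $\mathcal E$.

When $r_1>0$, we have $1/r_1\le\sum_j2n_j/(N_j+1)$. Each $N_j$ is binomial with parameters $\theta_i$ and $p=n_j/n$, so

$$\mathbb E\frac1{N_j+1}=\int_0^1(1-px)^{\theta_i}\,dx\le\frac1{p\,\theta_i}.$$

The last expectation in (3) is therefore at most $2|L|n/\theta_i$.

Since $\theta_i=\sum_jN_j\ge nr_1$, the event $\mathcal C_i$ is empty unless $\theta_i\ge4bn/c$. The sizes double, so the sum of $1/\theta_i$ over these iterations is at most $c/(2bn)$. Using $|L|\le2^n$ and $b\ge1$, we obtain

$$\sum_i\Pr[\mathcal C_i]\le\frac{2^n|L|\,e^{-2b}}{b}\le4^ne^{-2b}=\frac{\delta^2}{36}.\tag{4}$$

The probability of returning a poor set is thus at most

$$\sum_{i\ge1}\frac{2\delta}{5i^2}+\frac{\delta^2}{36}=\frac{\pi^2\delta}{15}+\frac{\delta^2}{36}<\delta.$$

### C. Termination

All limits here are in probability as $i\to\infty$. By the law of large numbers, $r_1/\theta_i$ and $r_2/\theta_i$ tend to $1/n$, and $f_2(T)\to\sigma(T)\ge1$ for each of the finitely many sets $T$ of size $k$. Since $a_i/\theta_i\to0$, both right-hand sides of (2) tend to infinity.

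With probability tending to 1, the positive solutions therefore exist, $\epsilon_1\le1$, and $f_2(S)\ge1/2$. As $r_1\to\infty$, Test II succeeds in iteration $i$ with probability tending to 1. Running forever requires it to fail for every $i$, which has probability 0. This proves Theorem 1. □

### D. Comparison with the Original Proof

The proof in [2] uses separate upper-tail and lower-tail bounds, a confidence lemma with two auxiliary roots (its Eqs. (21)–(24)), and a two-sided estimate for all node sets. Lemma 3 and the substitutions of Section V-A replace all of these. One tail bound suffices because, outside Case A, a poor output has $\ell\le\frac23\mathrm{OPT}$. This slack pays for the denominator 3 in Case B, where the usual lower-tail bound has 2.

Two steps of the original argument are also repaired.

**(1) Combining layers.** Eq. (19) of [2] adds the exponents of the per-layer tail bounds, which can fail for unequal sampling rates. For example, take two layers of two isolated nodes each, and let $S$ contain one node from each layer. With sample counts $N$ and 1, we have $\Pr[f(S)\ge\frac32\sigma(S)]\ge1/4$, whereas that equation gives the upper bound $e^{-(N+1)/20}$. Lemma 3 uses the minimum rate $r$, which is all that the tests require.

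**(2) The stopping iteration.** For Test II, [2] applies a fixed-size bound at the terminating iteration. This is the issue that Chen [9] identified in IMM. Inequality (4) covers all iterations at once, with no change to the algorithm.

## VI. Conclusion

The approximation guarantee of STARIM under the hybrid IC/LT model follows from the live-edge equivalence, the greedy coverage bound, and one form of Bernstein's inequality. Once deviations are measured by their scores, the stopping tests are handled by substitution, and the original constants suffice for a union bound over all iterations.

## Appendix

### A. Proof of Lemma 2

*Proof.* Let $T$ be the current greedy set. Every sample met by $S^*$ but not by $T$ contains one of the at most $k$ nodes of $S^*\setminus T$. Sample weights are nonnegative, so the largest marginal gain is at least $(f_1(S^*)-f_1(T))/k$. After $k$ steps,

$$f_1(S^*)-f_1(S)\le(1-1/k)^kf_1(S^*)\le f_1(S^*)/e.\qquad\square$$

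### B. Proof of Lemma 3

*Proof.* Put $s=\sigma[g^2]$. If $r=0$ or $s=0$, then $Z(g)=0$ almost surely, so assume both are positive. For $R\in\mathcal R^j$, let $X_R=(rn_j/N_j)\,g(R)$. Given the source layers, these variables are independent. Since $rn_j/N_j\le1$, they satisfy

$$|X_R|\le1,\qquad\sum_R(X_R-\mathbb EX_R)=rD,\qquad\sum_R\mathbb EX_R^2\le rs.$$

For $|x|\le1$ and $0<t<2$, the exponential series and $m!\ge2^{m-1}$ give

$$e^{tx}\le1+tx+\frac{t^2x^2}{2-t}.$$

Take expectations, apply $1+y\le e^y$, and multiply over $R$. This yields $\mathbb Ee^{trD}\le\exp\big(rst^2/(2-t)\big)$. For $d>0$, Markov's inequality with $t=2d/(2s+d)$ now gives

$$\Pr[D\ge d]\le\exp\Big(-trd+\frac{rst^2}{2-t}\Big)=\exp\Big(-\frac{rd^2}{2s+d}\Big).$$

The map $d\mapsto rd^2/(2s+d)$ is an increasing bijection of $(0,\infty)$. Choose $d$ with image $z$. Then $Z(g)\ge z$ is exactly the event $D\ge d$, which has probability at most $e^{-z}$. □
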